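\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Aut}{\operatorname{Aut}}

\begin{document}

\title[The Rudelson--Vershynin estimate and finite matrix groups]{The Uniform Rudelson--Vershynin Estimate Fails for Every Finite Matrix Group of Large Dimension}
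\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52, 20C15, 22C05}
\keywords{Random Matrices, Least Singular Values, Finite Linear Groups, Transversality}

\begin{abstract}
Rudelson and Vershynin proved that, for a Haar unitary $N\times N$ matrix $M$, the smallest singular value of $D+M$ is at least a negative power of $N$ with high probability, uniformly over all matrices $D$. Ben Arous and Dang proposed to extend such estimates to discrete subgroups. We show that, for large $N$, the uniform estimate holds for no finite subgroup $G$ of $U(N)$. For every $K>0$ there is a matrix $D$ of norm $K$ such that $s_{\min}(D+M)\le 1/K$ for at least a fixed proportion of the $M\in G$. Outside a class of groups of Lie type of bounded rank, this proportion is at least $1-N^22^{-N}$. We then determine, for large $N$, all the closed subgroups that satisfy the uniform estimate. They are those containing a conjugate of $SU(N)$, of $Sp(N/2)$, or, for odd $N$, of $U(1)\cdot SO(N)$. Finally, a finite group can give a polynomial bound for all $D$ of norm at most $2$ only if it has an abelian normal subgroup of index $\exp(O(\log^9N))$. The proofs use the classification of finite simple groups.
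\end{abstract}

\maketitle

\section{Introduction}

Limit theorems for the eigenvalues of non-normal random matrices, such as the circular law \cite{TVcirc} and the single ring theorem \cite{GKZ}, rest on lower bounds for the smallest singular value $s_{\min}(D+M)$, where $D$ is fixed and $M$ is random. When $M$ is Haar distributed on the unitary group $U(N)$, Rudelson and Vershynin \cite{RV} proved that there are absolute constants $\alpha,\beta>0$ such that
\begin{equation}\label{RV}
\bbP[s_{\min}(D+M)\le t]\le N^{\beta}t^{\alpha}\qquad\text{for every matrix $D$ and every $t>0$.}
\end{equation}
They stress that the bound does not depend on $D$. Their proof perturbs $M$ by infinitesimal and by low-dimensional rotations.

Ben Arous and Dang \cite{BD}, on a question communicated by Van Vu, began to study what remains of \eqref{RV} when $M$ is uniform on a discrete, that is finite, subgroup of $U(N)$. They treated permutation matrices. Using random walks with negative drift, they obtained polynomial bounds when $D$ is diagonal with suitably regular i.i.d.\ entries. A related problem, raised by Farrell and Vershynin \cite{FV}, is to describe the ensembles $M$ for which the invertibility of $D+M$ does not depend on $D$. Examples of Rudelson and of Tao and Vu \cite{TVsmooth} show that Bernoulli matrices are not among them.

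In this paper we decide, for every closed subgroup of $U(N)$ with $N$ large, whether \eqref{RV} holds. No finite group satisfies it, even if a term $o(1)$ is added to the right-hand side. Among all closed subgroups, only three families of classical groups do. The matrices $D$ that defeat a general finite group have large norm, though a large enough power of $N$ suffices. We show that norm $2$ is enough for all finite groups that are not close to abelian.

The obstruction we use is geometric: there are subspaces $E$ and $F$ of complementary dimensions such that $ME$ often meets $F$. Nakamoto and Omoda \cite{NO1} call a representation \emph{thick} if any two such subspaces are made transversal by at least one group element. Thick representations have been classified for connected simple Lie groups \cite{NO2} and for symmetric groups \cite{NOO}. Here we need all finite groups, and we need to know how often transversality fails. Our reduction to almost simple groups is the usual one, as in the work of Guralnick and Tiep \cite{GT}. The closest precedent for a metric statement about all finite subgroups of $U(N)$ is Green's theorem on the width of finite orbits \cite{Green}. Like these works, ours depends on the classification of finite simple groups.

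\subsection{Statements of results}

Let $G$ be a closed subgroup of $U(N)$, acting on $V=\C^N$, and let $M$ be Haar distributed on $G$. We write $\T$ for the group of scalar unitary matrices, and $\bar G=G/(G\cap\T)$. The symmetric and alternating groups are $\cS_n$ and $\cA_n$, and $Sp(N/2)\subset U(N)$ is the compact symplectic group. The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constants $N_0$ and $C_0$ are fixed and sufficiently large.

\begin{definition}
The group $G$ is \emph{of small Lie type} if $|\bar G|\le N^{C_0}$ and $\Gamma\le\bar G\le\Aut(\Gamma)$, where $\Gamma$ is a finite simple group of Lie type of rank at most $C_0$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{Finite}
Let $N\ge N_0$ and let $G$ be a finite subgroup of $U(N)$. There is a matrix $W$ of norm $1$ such that the event
\begin{equation}
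s_{\min}(KW+M)\le\frac1K\qquad\text{for all }K>0
\end{equation}
\begin{enumerate}
\item has probability at least $c$;
\item has probability at least $1-N^22^{-N}$, if $G$ is not of small Lie type.
\end{enumerate}
\end{theorem}

\begin{example}
Let $G$ be the group of permutation matrices, and let $W$ be diagonal with $k$ zeros followed by $N-k$ ones. With probability $1-\binom Nk^{-1}$ there are $i\le k<j$ with $Me_i=e_j$. The vector $e_i-e_j/K$ is then sent by $KW+M$ to a vector of norm $1/K$.
\end{example}

In this example, a translate of the kernel of $W$ meets the range of $W$. The next theorem shows that this can always be arranged, even when the elements of $G$ are dense matrices.

\begin{theorem}\label{Subspaces}
Let $N\ge N_0$ and let $G$ be a closed subgroup of $U(N)$ with $\bar G$ finite. There are subspaces $E,F$ with $\dim E+\dim F=N$ such that
\begin{enumerate}
\item $\bbP[ME\cap F\ne0]\ge c$;
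\item $\bbP[ME\cap F\ne0]\ge1-N^22^{-N}$, if $G$ is not of small Lie type;
\item $gE\cap F\ne0$ for every $g\in G$, unless $G$ is of small Lie type, or is monomial in some orthonormal basis, or is conjugate to a subgroup of $\T\cdot\cS_{N+1}$ in the standard representation.
\end{enumerate}
\end{theorem}

In particular, in large dimension, a thick finite linear group belongs to one of the three classes in the last item.

We now turn to general closed subgroups. Define
\begin{equation}
\Phi_G(t)=\sup_D\,\bbP[s_{\min}(D+M)\le t],\qquad t>0,
\end{equation}
where the supremum is over all complex $N\times N$ matrices.

\begin{theorem}\label{Compact}
Let $N\ge N_0$ and let $G$ be a closed subgroup of $U(N)$. After a unitary conjugation, one of the following holds.
\begin{enumerate}
\item $G$ contains $SU(N)$, or $N$ is even and $G$ contains $Sp(N/2)$. For all these groups,
\begin{equation}\label{boundSp}
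\Phi_G(t)\le CN^3t.
\end{equation}
\item $N$ is odd and $G=Z\cdot SO(N)$ for a closed subgroup $Z$ of $\T$. For all these groups, with $1/\infty=0$,
\begin{equation}\label{boundSO}
\frac1{|Z|}\le\Phi_G(t)\le\frac2{|Z|}+CN^5t^{1/5}.
\end{equation}
\item $\Phi_G(e^{-N/3})\ge c$.
\end{enumerate}
\end{theorem}

The exponents in the first two items have not been optimized. Since a closed infinite subgroup of $\T$ is equal to $\T$, we obtain at once a characterization of the groups that satisfy \eqref{RV}.

\begin{corollary}
Let $\alpha,\beta>0$, and let $N$ be large enough in terms of $\alpha$ and $\beta$. A closed subgroup of $U(N)$ that satisfies \eqref{RV} contains a conjugate of $SU(N)$, of $Sp(N/2)$ with $N$ even, or of $\T\cdot SO(N)$ with $N$ odd. Conversely, these groups and their closed overgroups satisfy \eqref{RV} with $\alpha=1/5$ and $\beta=6$.
\end{corollary}

Our last result concerns bounded $D$. For a finite group $G$, let $\ind(G)$ be the smallest index of an abelian normal subgroup.

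\begin{theorem}\label{Bounded}
Let $N\ge2$, let $s\ge\log_2N$ be an integer, and let $G$ be a finite subgroup of $U(N)$ with $\log\ind(G)\ge Cs^9$. There is a matrix $D$ with $\|D\|\le2$ such that
\begin{equation}\label{eqBounded}
\bbP[s_{\min}(D+M)\le2^{-s}]\ge1-2^{-s}.
\end{equation}
\end{theorem}

Thus, if $\log\ind(G)/\log^9N\to\infty$, some $D$ of norm at most $2$ makes $s_{\min}(D+M)$ smaller than every power of $N$, with probability tending to one.

\begin{remark}
Some finite groups are too small for Theorem~\ref{Bounded}, for instance the Clifford groups, for which $\log|\bar G|=O(\log^2N)$. For these we do not decide whether there is a bound that is polynomial in both $N$ and $\|D\|$. Theorem~\ref{Finite} says that the dependence on $\|D\|$ cannot be removed. We also do not know whether the exception in its second item is needed.
\end{remark}

\begin{remark}
Theorem~\ref{Finite} is false for finite \emph{subsets} of $U(N)$. For a fixed $U$, the condition $s_{\min}(D+U)>t$ says that the $N$ leading principal minors of $(D+U)^*(D+U)-t^2$ are positive. These are polynomials of degree at most $2N$ in the $2N^2+1$ real parameters $(D,t)$. By \cite{GJ}, the sets $\{U: s_{\min}(D+U)\le t\}$ thus form a class of VC dimension $O(N^2\log N)$. By the Vapnik--Chervonenkis inequality, for large $N$ the uniform measure on some $N^5$ unitary matrices satisfies \eqref{RV} up to an additive error $1/N$.
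\end{remark}

\subsection{Organization of the paper}
Section~\ref{sectionDec} divides the closed subgroups of $U(N)$ into six classes. Section~\ref{sectionDet} relates singular values to subspaces and gives three ways to construct $F$. Theorems~\ref{Finite} and~\ref{Subspaces} are proved in Section~\ref{sectionFinite}, Theorem~\ref{Compact} in Section~\ref{sectionCompact}, and Theorem~\ref{Bounded} in Section~\ref{sectionBounded}. The facts we need on finite groups are collected in Appendix~\ref{appendix}.

\section{Decomposition of a closed subgroup}\label{sectionDec}

The following is the unitary form of a standard result of Clifford theory; see \cite[Proposition 2.8]{GT}. Recall that a finite group is quasisimple if it is perfect and is simple modulo its center.

\begin{lemma}\label{Classes}
Let $N\ge2$ and let $G$ be a closed subgroup of $U(N)$. After a unitary conjugation, one of the following holds.
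\begin{enumerate}
\item[a)] $G$ permutes the summands of an orthogonal decomposition of $V$ into $m\ge2$ nonzero subspaces.
\item[b)] $V=V_1\otimes V_2$ with $\dim V_i\ge2$, and $G\subset U(V_1)\otimes U(V_2)$.
\item[c)] $V=V_1^{\otimes r}$ with $r\ge2$, and every element of $G$ is the product of an element of $U(V_1)^{\otimes r}$ and a permutation of the factors.
\item[d)] $V$ has an orthonormal basis $(e_x)_{x\in\F_p^n}$, with $p$ prime, and $G$ normalizes the Heisenberg group $\cH$ of all maps $e_x\mapsto z\,e^{2\pi i\,b\cdot x/p}e_{x+a}$, where $|z|=1$ and $a,b\in\F_p^n$.
\item[e)] $\T G$ has an irreducible finite quasisimple normal subgroup $L$, and $\Gamma\le\bar G\le\Aut(\Gamma)$, where $\Gamma=L/Z(L)$.
\item[f)] $G$ has an irreducible normal subgroup $L$ that is compact and connected, with simple Lie algebra.
\end{enumerate}
\end{lemma}

\begin{proof}
We may replace $G$ by $\T G$. This changes neither $\bar G$ nor the commutator subgroup of the identity component. Assume that a) and b) fail.

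The isotypic components of a normal subgroup are orthogonal and are permuted by $G$, so there is only one. The subgroup therefore spans an algebra $\mathrm{End}(V_1)\otimes1$ for some factorization $V=V_1\otimes V_2$. The unitary normalizer of this algebra is $U(V_1)\otimes U(V_2)$. Hence every normal subgroup is scalar or irreducible.

If $\bar G$ is infinite, let $H$ be the identity component of $G$. Otherwise, let $H$ be the preimage of a minimal normal subgroup of $\bar G$. In both cases $H$ is irreducible, with center $\T$. If $H/\T$ is an elementary abelian $p$-group, the commutator is a symplectic form on it, and the Stone--von Neumann theorem gives d).

In the remaining cases $H=\T L_1\cdots L_r$, where the $L_i$ commute, and are either all connected with simple Lie algebra or all finite quasisimple. Accordingly $V=V_1\otimes\dots\otimes V_r$. The group $G$ permutes the $L_i$. It does so transitively, because the product over an orbit is normal and hence irreducible. If $r\ge2$ this gives c). If $r=1$, then $\bar G$ embeds in $\Aut(L_1)$ by Schur's lemma, and we have e) or f).
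\end{proof}

\section{Deterministic Bounds}\label{sectionDet}

\subsection{Upper bounds on the least singular value}

We say that two subspaces \emph{meet} if their intersection is nonzero.

\begin{lemma}\label{TestVector}
Let $\dim E+\dim F=N$, and let $W$ be a partial isometry with kernel $E$ and range $F$. For every unitary $g$, every unit vector $x\in E$ and every $K>0$,
\begin{equation}
s_{\min}(KW+g)\le\mathrm{dist}(gx,F)+\frac1K.
\end{equation}
In particular $s_{\min}(KW+g)\le1/K$ if $gE$ meets $F$.
\end{lemma}

\begin{proof}
Let $y=x-K^{-1}W^*gx$. The second term is orthogonal to $E$, so $\|y\|\ge1$. Moreover
\[
(KW+g)y=(1-WW^*)gx-K^{-1}gW^*gx,
\]
and $WW^*$ is the orthogonal projection on $F$.
\end{proof}

Thus Theorem~\ref{Finite} follows from Theorem~\ref{Subspaces}.

\begin{definition}
The group $G$ is \emph{blocked with probability $\eta$} if there are $E,F$ with $\dim E+\dim F=N$ and $\bbP[ME\cap F\neq0]\ge\eta$. It is \emph{totally blocked} if there are such $E,F$ for which $gE$ meets $F$ for every $g\in G$.
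\end{definition}

These properties are the same for $G$ and for $\T G$.

\subsection{Subspaces that meet many translates}

Our first construction is a dimension count.

\begin{lemma}\label{Count}
Let $E$ have dimension $k$, with $0<k<N$, and suppose that $E$ has $m<\infty$ translates under $G$. Then $G$ is blocked with probability $\min(1,k(N-k)/m)$. It is totally blocked if $m\le k(N-k)$, and in particular if $m\le N-1$.
\end{lemma}

\begin{proof}
The subspaces $F$ of dimension $N-k$ form a projective variety of dimension $k(N-k)$. In the Pl\"ucker embedding, those meeting a given translate of $E$ form a hyperplane section. Any $k(N-k)$ hyperplane sections have a common point. Finally, $ME$ is uniform among the translates.
\end{proof}

The second construction chooses $F$ at random. Fix a basis of $V$, and write $\C^I$ for the span of the basis vectors indexed by $I$. We say that a subspace $E$ \emph{splits into $m$ parts} if $E=\bigoplus_{j=1}^m(E\cap\C^{I_j})$ for a partition of the index set into nonempty sets $I_1,\dots,I_m$.

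\begin{lemma}\label{Split}
Let $\cE$ be a finite family of subspaces of dimension $k$, each of which splits into at least $m$ parts. Let $\gamma=\max(k,N-k)/N$. If
\begin{equation}
|\cE|\,(N+1)\,\gamma^m<1,
\end{equation}
then some subspace of dimension $N-k$ meets every member of $\cE$.
\end{lemma}

\begin{proof}
Let the random set $J$ contain each index independently with probability $1-k/N$. The most likely value of $|J|$ is $N-k$, so this value has probability at least $1/(N+1)$.

Let $E\in\cE$ split along $(I_j)$. If $V=E\oplus\C^J$, then $|J\cap I_j|=|I_j|-\dim(E\cap\C^{I_j})$ for every $j$. These conditions are independent. Each has probability at most $\gamma$, as one sees by conditioning on all the indices of $I_j$ but one. By a union bound, there is a $J$ of size $N-k$ such that $\C^J$ is a complement of no member of $\cE$.
\end{proof}

The third construction is the highest weight test that underlies the classification in \cite{NO2}. Let a compact connected group $L$ act unitarily on $V$, and fix a maximal torus and a Borel subalgebra $\mathfrak b$. For a $\mathfrak b$-stable subspace $E$, let $w(E)$ be the sum of its weights, counted with multiplicity.

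\begin{lemma}\label{Weights}
If $E$ and $E'$ are $\mathfrak b$-stable, have the same dimension $k$, and $w(E)\ne w(E')$, then $gE$ meets $(E')^\perp$ for every $g\in L$.
\end{lemma}

\begin{proof}
The lines $\bigwedge^kE$ and $\bigwedge^kE'$ are highest weight lines in $\bigwedge^kV$, with different weights. They generate non-isomorphic irreducible submodules, which are orthogonal. So the orthogonal projection from $gE$ to $E'$ has determinant zero.
\end{proof}

\section{Proof of Theorem~\ref{Subspaces}}\label{sectionFinite}

If $\bar G$ is finite, then $G$ is in one of the classes a)--e) of Lemma~\ref{Classes}. The theorem is the combination of Lemmas~\ref{Geometric}, \ref{Alternating} and~\ref{LieType} below. In this section $N\ge N_0$, and we assume that $G$ contains $\T$.

\subsection{Direct sums, tensor products and Heisenberg groups}

The first lemma does not require $\bar G$ to be finite.

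\begin{lemma}\label{Geometric}
A closed group in one of the classes a)--d) is blocked with probability $1-(N+1)2^{-N}$. It is totally blocked unless it is monomial in some orthonormal basis.
\end{lemma}

\begin{proof}
\emph{Class a).} A summand has at most $m$ translates. If $m\le N-1$, Lemma~\ref{Count} applies. If $m=N$, the group is monomial. Let $E=\C^I$ with $|I|=\lfloor N/2\rfloor$. There are at least $2^N/(N+1)$ sets of this size, so one of them, say $J$, satisfies $\bbP[ME=\C^J]\le(N+1)2^{-N}$. Every other coordinate subspace of this dimension meets $F=(\C^J)^\perp$.

\emph{Class b).} Write $e_{ij}=e_i\otimes e_j$, and similarly for more factors. Apply Lemma~\ref{Weights} to $U(V_1)\times U(V_2)$, with upper triangular $\mathfrak b$, and to
\[
E=\langle e_{11},e_{21}\rangle,\qquad E'=\langle e_{11},e_{12}\rangle.
\]

\emph{Class c).} If $r=2$, then $\dim V_1\ge3$, and we take
\[
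E=\langle e_{11},e_{21},e_{31}\rangle,\qquad E'=\langle e_{11},e_{21},e_{12}\rangle.
\]
If $r\ge3$, we take
\[
E=\langle e_{111},e_{211},e_{121},e_{221}\rangle,\qquad E'=\langle e_{111},e_{211},e_{121},e_{112}\rangle,
\]
with $e_1$ in all the remaining factors. For every permutation $\pi$ of the factors, $\pi E$ and $E'$ are stable under the upper triangular $\mathfrak b$ of $U(V_1)^r$. The weight of such a subspace determines the number of factors in which a vector other than $e_1$ occurs. This number is larger for $E'$ than for $\pi E$. By Lemma~\ref{Weights}, $g\pi E$ meets $(E')^\perp$ for all $g\in U(V_1)^{\otimes r}$ and all $\pi$.

\emph{Class d).} Define an involution $h$ by $he_x=e_{-x}$ if $p$ is odd, and by $he_x=(-1)^{x_1}e_x$ if $p=2$. We claim that $ghg^{-1}\in\cH h$ for all $g\in G$.

For $p=2$ this holds because $h\in\cH$. For odd $p$, conjugation by $h$ acts as $-1$ on $\cH/\T$, so $u=ghg^{-1}h^{-1}$ acts trivially on $\cH/\T$. Conjugation by $u$ therefore multiplies the elements of $\cH$ by a character of $\cH/\T$. The commutator form is nondegenerate, so this automorphism is inner. By Schur's lemma $u\in\cH$, which proves the claim.

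The set $\cH h$ consists of $N^2$ cosets of $\T$, each with at most two involutions. So the fixed space $E$ of $h$, of dimension $\lceil N/2\rceil$, has at most $2N^2$ translates. Each translate is the fixed space of a monomial involution. It splits along the cycles of that involution, of which there are at least $N/2$. Since $2N^2(N+1)(2/3)^{N/2}<1$, Lemma~\ref{Split} shows that $G$ is totally blocked.
\end{proof}

In class e) we have $N^2\le|\Gamma|$. Since $N\geq N_0$, we may discard finitely many simple groups. By the classification, $\Gamma$ is then alternating or of Lie type.

\subsection{Alternating groups}

\begin{lemma}\label{Alternating}
Let $G$ be in class e), with $\Gamma=\cA_n$. Then $G$ is blocked with probability $1-N^22^{-N}$. It is totally blocked unless $n=N+1$ and $G\subset\T\cdot\cS_n$ in the standard representation.
\end{lemma}

\begin{proof}
Since $n$ is large, $|Z(L)|\le2$ and $\Aut(\Gamma)=\cS_n$.

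Suppose that $N>n^3$. A $3$-cycle has a unique lift $h\in L$ of order $3$, and $h$ has at most $n^3$ conjugates under $G$. An eigenspace of $h$ thus has at most $N-1$ translates, and Lemma~\ref{Count} applies.

Suppose that $N\le n^3$. By Lemma~\ref{Specht}, $L=\cA_n$ and $V$ is the restriction of the irreducible $\cS_n$-module $V_\lambda$, where $\lambda_1=n-k$ and $1\le k\le n/22$. By Schur's lemma, $G\subset\T\cdot\cS_n$. If $k\ge2$, then $N\ge\binom{n-k}{k}>n$. The diagram $\lambda$ has at least two removable boxes, so by the branching rule $\cS_{n-1}$ has a proper nonzero invariant subspace. This subspace has at most $n\le N-1$ translates, and Lemma~\ref{Count} applies again.

If $k=1$, then $V=\{x\in\C^n:\sum x_i=0\}$. Take $E=V\cap\C^I$ and $F=V\cap\C^J$, with $|I|=\lfloor n/2\rfloor$ and $|J|=n+1-|I|$. The dimensions add up to $n-1=N$. For a permutation $\sigma$, we have $\sigma E\cap F=0$ only if $|\sigma I\cap J|=1$, which leaves $|J|\le N$ possibilities for $\sigma I$. The set $\sigma I$ is uniform among the sets of its size, of which there are at least $2^n/(n+1)$. Hence
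\[
\bbP[ME\cap F=0]\le N(N+2)2^{-N-1}\le N^22^{-N}.\qedhere
\]
\end{proof}

\subsection{Groups of Lie type}

In every group of Lie type, the number of long root elements is at most a constant times the square of the smallest nontrivial degree. This is just what Lemma~\ref{Count} needs to give a positive probability. In large rank, Lemma~\ref{Split} does better.

\begin{lemma}\label{LieType}
Let $G$ be in class e), with $\Gamma$ of Lie type. Then $G$ is blocked with probability $c$. It is totally blocked unless it is of small Lie type.
\end{lemma}

\begin{proof}
Let $\Gamma$ be defined over $\F_q$, of characteristic $p$, and let $b$ be the exponent in Theorem~\ref{LieFacts}. By that theorem $|Z(L)|$ is prime to $p$, so each element of order $p$ in $\Gamma$ has a unique lift of order $p$ in $L$. It follows from the same theorem that $L$ has a noncentral element $h$ with at most $Cq^{2b}$ conjugates under $G$.

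Since $|\tr h|\le19N/20$, every eigenspace of $h$ has dimension at most $39N/40$. Some sum $E$ of eigenspaces therefore has dimension $k\in[N/40,39N/40]$. Let $\cE$ be its orbit. Since $N\ge cq^b$,
\begin{equation}
|\cE|\le Cq^{2b}\le CN^2,\qquad k(N-k)\ge N^2/42.
\end{equation}
By Lemma~\ref{Count}, $G$ is blocked with probability $c$, and it is totally blocked unless $N\le Cq^b$.

If the rank of $\Gamma$ is bounded, then $|\bar G|\le q^C\le N^{C}$, and $G$ is of small Lie type. It remains to treat the classical types $A_n$, ${}^2A_n$, $B_n$, $C_n$, $D_n$, ${}^2D_n$, with $n$ larger than an absolute constant and $N\le Cq^b$. Here $b\le2n$, so
\begin{equation}\label{sizes}
N\le Cq^{2n},\qquad|\cE|\le Cq^{4n}.
\end{equation}

Let $r=\lfloor n/5\rfloor$. The natural module has a subspace of dimension $2r+1$, totally singular if there is a form. Its stabilizer provides a nontrivial homomorphism $SL_{2r+1}(q)\to\Gamma$. The group $SL_{2r+1}(q)$ is quasisimple with trivial Schur multiplier, so this homomorphism lifts to $L$, with central kernel. Let $A\subset L$ be the image of the group of matrices
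\[
\begin{pmatrix}I_r&Y&0\\0&I_r&0\\0&0&1\end{pmatrix},\qquad Y\in\F_q^{r\times r}.
\]
It is elementary abelian of order $q^{r^2}$. For $a\in\F_p^\times$, conjugation by $\mathrm{diag}(aI_r,I_r,a^{-r})$ raises every element of $A$ to the power $a$. So the set of characters of $A$ occurring in $V$ is stable under $\chi\mapsto\chi^a$. Fix a basis of $V$ that diagonalizes $A$.

Let $E'\in\cE$, and let $A'$ be its stabilizer in $A$. By \eqref{sizes}, $|A'|\ge cq^{r^2-4n}$. As $A'$ acts faithfully, its characters on $V$ span its dual group over $\F_p$. They are also stable under $\chi\mapsto\chi^a$. Their number is therefore at least
\[
(p-1)\log_p|A'|\ge\log|A'|\ge(r^2-4n)\log q-C=:m.
\]
The isotypic components of $A'$ are coordinate subspaces, and $E'$ is the sum of its intersections with them. So every member of $\cE$ splits into at least $m$ parts. By \eqref{sizes},
\[
|\cE|(N+1)(39/40)^m\le Cq^{6n-(r^2-4n)/40},
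\]
which is less than $1$ once $n$ exceeds an absolute constant. By Lemma~\ref{Split}, $G$ is totally blocked.
\end{proof}

This completes the proof of Theorem~\ref{Subspaces}, and of Theorem~\ref{Finite}.

\section{The case of compact groups}\label{sectionCompact}

\subsection{Proof of Theorem~\ref{Compact}: the list of groups}

In the classes a)--e), Section~\ref{sectionFinite} and Lemma~\ref{TestVector} give $\Phi_G(t)\ge c$ for all $t>0$. Let $G$ be in class f). The group $L$ has at most six outer automorphism classes, so by Schur's lemma $M\in\T L$ with probability at least $1/6$. Given this event, $M$ is distributed as a scalar times a Haar element of $L$. If $L$ is totally blocked, we get $\Phi_G(t)\ge1/6$ for all $t>0$.

Otherwise we use the next lemma. It is contained in the classification of Nakamoto and Omoda \cite{NO2}, and has a short proof for large $N$.

\begin{lemma}
If $N\ge N_0$ and $L$ is not totally blocked, then $L$ is conjugate to $SU(N)$, to $Sp(N/2)$, to $SO(N)$ with $N$ odd, or to the image of $SU(2)$ acting on $\mathrm{Sym}^{N-1}\C^2$.
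\end{lemma}

\begin{proof}
Let $x$ be a generic point of the dominant chamber. Order a basis of weight vectors by decreasing value of the weights at $x$. The first $k$ vectors span a $\mathfrak b$-stable subspace. By Lemma~\ref{Weights}, the sum of the first $k$ weights does not depend on $x$, and so neither does the order of the weights. Thus no difference of two weights changes sign on the chamber. Equivalently, no such difference has coefficients of both signs on the simple roots $\alpha_j$.

Let $\lambda$ be the highest weight. Consider the connected sets $J$ of nodes of the Dynkin diagram that contain a node $i$ with $\langle\lambda,\alpha_i^\vee\rangle>0$. Adding the nodes one at a time shows that $\lambda-\sum_{j\in J}\alpha_j$ is a weight. These sets $J$ are therefore totally ordered by inclusion. Hence $i$ is unique, and the diagram is a path with $i$ at one end.

Assume that the rank is at least $2$, and let $j$ be the neighbor of $i$. Since $\lambda-\alpha_i-\alpha_j$ is a weight, $\lambda-2\alpha_i$ is not. So $\lambda$ is the fundamental weight of the node $i$. As $N$ is large, the type is $A_n$, $B_n$ or $C_n$, with $n\ge3$.

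For the last node of $B_n$ or $C_n$, the Weyl orbit of $\lambda$ is a multiple of $\{\pm1\}^n$. Two of its elements differ by a multiple of $x_1-x_2-x_3$, which changes sign on the chamber $x_1>\dots>x_n>0$. Only the standard representations and their duals remain.
\end{proof}

For $SU(2)$, let $v=e_1^{\otimes(N-1)}$, $E=\C v$ and $F=v^\perp$. For $u\in SU(2)$, the distance from $uv$ to $F$ is $|u_{11}|^{N-1}$, and $|u_{11}|^2$ is uniform on $[0,1]$. Since $2^{-(N-1)/2}<e^{-N/3}$, Lemma~\ref{TestVector} with large $K$ gives $\Phi_G(e^{-N/3})\ge1/12$.

If $L=SO(N)$ with $N$ odd, all the automorphisms of $L$ are inner, and so $G=(G\cap\T)\cdot SO(N)$. This gives the list in Theorem~\ref{Compact}. It remains to prove \eqref{boundSp} and \eqref{boundSO}.

\subsection{Lower bounds for the special unitary and symplectic groups}

If $L\subset G$ is a closed subgroup, then $\Phi_G\le\Phi_L$. This follows by conditioning on the coset $ML$, since $s_{\min}(D+gh)=s_{\min}(g^{-1}D+h)$. So we only consider $SU(N)$, $Sp(N/2)$ and $Z\cdot SO(N)$.

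As $s_{\min}$ is $1$-Lipschitz, it is enough to prove the upper bounds when $D$ has no eigenvalue on the unit circle. The real-analytic function $f(g)=\det(D+g)$ is then nonzero almost everywhere on these groups. Let
\[
B=M(D+M)^{-1},\qquad\text{so that}\qquad\|B\|=s_{\min}(D+M)^{-1}.
\]
As in \cite{RV}, we multiply $M$ by rotations of a plane. If $h$ is the identity on the orthogonal complement of a plane $\Pi$, and $B_\Pi$ is the compression of $B$ to $\Pi$, then
\begin{equation}\label{ratio}
\frac{f(hM)}{f(M)}=\det\nolimits_\Pi\big(1+(h-1)B_\Pi\big).
\end{equation}

\begin{lemma}\label{Local}
Let $H\subset G$ be a copy of $SU(2)=S^3\subset\R^4$ or of $SO(2)=S^1\subset\R^2$. Assume that $h\mapsto f(hg)$ is an affine function on this sphere whenever $f(g)\ne0$. For $\Lambda\ge1$, the probability that $\max_{h\in H}|f(hM)/f(M)|>\Lambda$ is at most $C/\Lambda$ in the first case, and $C/\sqrt\Lambda$ in the second.
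\end{lemma}

\begin{proof}
We may assume $\Lambda\ge2$. Condition on the coset $HM$, on which $M$ is uniform. Divide $f$ by its value at a point of the coset where $|f|$ is largest. The real part of the result is $1-a+ay$, where $a\ge0$ and $y$ is a coordinate on the sphere. If $a<1/4$, it exceeds $1/2$. Otherwise its modulus is below $1/\Lambda$ only when $y$ lies in an interval of length $8/\Lambda$. The law of $y$ has a bounded density on $S^3$, and is the arcsine law on $S^1$.
\end{proof}

\begin{proof}[Proof of \eqref{boundSp}]
Every unit vector $x$ lies in a complex plane $\Pi$ with $SU(\Pi)\subset G$. In the symplectic case, $\Pi$ is the quaternionic line through $x$. For $h\in SU(2)$ we have $\det(h-1)=-\tr(h-1)$. So \eqref{ratio} equals
\[
1+\tr\big((h-1)Y\big),\qquad\text{where }Y=B_\Pi-\delta I\text{ and }\delta=\det B_\Pi.
\]
This is affine in $h$. The matrices $h-1$ span all $2\times2$ matrices over $\C$. By Lemma~\ref{Local}, $\|Y\|\le C\Lambda$ outside an event of probability $C/\Lambda$. The equation $\delta=\delta^2+\delta\tr Y+\det Y$ then gives $|\delta|\le C\Lambda$, so that $|\langle Bx,x\rangle|\le\|B_\Pi\|\le C\Lambda$.

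Apply this to the vectors $e_j$, $(e_j+e_k)/\sqrt2$ and $(e_j+ie_k)/\sqrt2$. By polarization, $\|B\|\le CN\Lambda$ outside an event of probability $CN^2/\Lambda$. Take $\Lambda=c/(Nt)$. If this is less than $1$, the bound is trivial.
\end{proof}

\subsection{Lower bounds for the orthogonal group}

\begin{proof}[Proof of \eqref{boundSO}]
Write $M=zU$, with $z$ and $U$ independent and Haar distributed on $Z$ and $SO(N)$. Since $N$ is odd, $U$ has the eigenvalue $1$. So $M-I$ is singular when $z=1$, which gives the first inequality.

For the second, let $P=(1+D^*D)^{-1/2}$ and $Q=DP$, so that $P^*P+Q^*Q=1$. Define
\[
R_z=z^2P^{\mathsf T}P-Q^{\mathsf T}Q.
\]
This matrix vanishes exactly when $D/z$ is complex orthogonal, an obstruction already identified in \cite{RV}.

\emph{Step 1: $R_z$ is rarely small.} Write $N=2k-1$. The $k$-th largest singular values satisfy $s_k(P)^2+s_k(Q)^2=1$. Any two subspaces of dimension $k$ meet, and so $\|P^{\mathsf T}P\|\ge s_k(P)^2$, and likewise for $Q$. Hence $\|P^{\mathsf T}P\|$ or $\|Q^{\mathsf T}Q\|$ is at least $1/2$.

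If $\|R_z\|\le\epsilon$ and $\|R_{z'}\|\le\epsilon$, with $\epsilon\le1/4$, it follows that $\|P^{\mathsf T}P\|\ge1/4$ and $|z^2-z'^2|\le8\epsilon$. All such $z$ lie in two arcs of length $C\epsilon$, and thus
\begin{equation}\label{Rsmall}
\bbP[\|R_z\|\le\epsilon]\le\frac2{|Z|}+C\epsilon.
\end{equation}

\emph{Step 2: rotations of real planes.} Write $X=2B-1=\Sigma+Y$, with $\Sigma^{\mathsf T}=\Sigma$ and $Y^{\mathsf T}=-Y$. Set
\[
\kappa(a,b)=(a^{\mathsf T}\Sigma a)(b^{\mathsf T}\Sigma b)-(a^{\mathsf T}\Sigma b)^2.
\]
Let $a,b\in\R^N$ be orthonormal, and let $h$ be the rotation of their plane by the angle $2\theta$. Then \eqref{ratio} is the determinant of $\frac{1+h}2+\frac{h-1}2X_\Pi$, which equals
\[
\cos^2\theta\pm2(a^{\mathsf T}Yb)\cos\theta\sin\theta+\big(\kappa(a,b)+(a^{\mathsf T}Yb)^2\big)\sin^2\theta.
\]
This is affine in $h$. Apply Lemma~\ref{Local} to all the planes spanned by two of the vectors $e_i$, $e_i+e_j$. A change of basis in a plane multiplies $a^{\mathsf T}Yb$ by its determinant, and $\kappa(a,b)$ by the square of its determinant. So, outside an event of probability $CN^4/\sqrt\Lambda$, all $a,b$ among these vectors satisfy
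\[
|a^{\mathsf T}Yb|\le C\Lambda,\qquad|\kappa(a,b)|\le C\Lambda^2.
\]
Polarizing $\kappa$ in each variable gives the bound $C\Lambda^2$ for
\[
\kappa_{ij,lm}=\Sigma_{ij}\Sigma_{lm}-\tfrac12(\Sigma_{il}\Sigma_{jm}+\Sigma_{im}\Sigma_{jl}).
\]
Since $\kappa_{ij,lm}-\kappa_{im,lj}=\frac32(\Sigma_{ij}\Sigma_{lm}-\Sigma_{im}\Sigma_{lj})$, the same bound holds for every $2\times2$ minor of $\Sigma$. If $s_1\ge s_2$ are the two largest singular values of $\Sigma$, we obtain
\begin{equation}\label{twobounds}
\|Y\|\le CN\Lambda,\qquad s_1s_2=\|\textstyle\bigwedge^2\Sigma\|\le CN^2\Lambda^2.
\end{equation}

\emph{Step 3: the largest singular value of $\Sigma$.} Let $T=zUP+Q$ and $T'=zUP-Q$. Both have norm at most $2$, and $XT=T'$. Therefore
\[
T^{\mathsf T}\Sigma T=\tfrac12(T^{\mathsf T}T'+T'^{\mathsf T}T)=R_z,\qquad\Sigma T=T'-YT.
\]
By Takagi's factorization, $\Sigma=s_1vv^{\mathsf T}+\Sigma_0$ with $\|v\|=1$ and $\|\Sigma_0\|=s_2$. By \eqref{twobounds}, both $s_2$ and $\|\Sigma T\|$ are at most $CN\Lambda$. Hence $s_1\|v^{\mathsf T}T\|\le CN\Lambda$, and
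\[
s_1\|R_z\|\le s_1^2\|v^{\mathsf T}T\|^2+4s_1s_2\le CN^2\Lambda^2.
\]
Since $\|R_z\|\le2$, this gives $\|B\|\,\|R_z\|\le CN^2\Lambda^2$.

Now take $\epsilon=t^{1/5}$ in \eqref{Rsmall}, and $\Lambda=ct^{-2/5}/N$. Then $\|B\|<1/t$ outside an event of probability $2/|Z|+CN^5t^{1/5}$. If $\epsilon>1/4$ or $\Lambda<1$, the bound is trivial.
\end{proof}

\section{The case of bounded matrices}\label{sectionBounded}

\subsection{A random walk without drift}

In \cite{BD}, the singular values along a cycle are governed by the random walk of the logarithms of the diagonal entries. We use a test vector of the same kind for a walk with zero drift. It produces so many small singular values that some of them survive a restriction to a subspace of small codimension.

\begin{lemma}\label{Walk}
There are absolute constants $c_1,C_1>0$ with the following property. Let $G\subset U(N)$ be finite, let $s\ge1$ be an integer, and let $V'\subset V$ be an invariant subspace. Suppose that $V'$ embeds isometrically in an orthogonal sum $\widetilde V$ of $m\ge C_1s^3$ blocks of equal dimension, in such a way that
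\begin{enumerate}
\item $\dim V'>(1-c_1/s^2)\dim\widetilde V$;
\item for each $g\in G$, the map $g|_{V'}$ extends to a unitary map $\tilde g$ of $\widetilde V$ that permutes the blocks.
\end{enumerate}
Then \eqref{eqBounded} holds for some $D$ with $\|D\|\le2$.
\end{lemma}

\begin{proof}
Identify all the blocks with $\C^d$. Let $\Delta$ act on the $i$-th block as $2^{\xi_i}$, where the $\xi_i$ are independent uniform signs. Let $\widetilde D=P\Delta$, where $P$ is an independent uniform permutation of the blocks. Fix $g\in G$. Then $\widetilde D+\tilde g=\tilde g(1+R\Delta)$, where the unitary map $R=\tilde g^{-1}P$ permutes the blocks according to a uniform permutation $\pi$.

Let $\ell=(s+1)^2$. Cut the cycles of $\pi$ into as many disjoint segments $i_0,i_1,\dots,i_{2\ell}$ of consecutive points as possible. If $\pi$ has $K(\pi)$ cycles, there are at least $m/(2\ell+1)-K(\pi)$ segments. Since $\mathbb E\,2^{K(\pi)}=m+1$, there are at least $m/(4\ell+2)$ segments outside an event of probability $(m+1)2^{-m/(4\ell+2)}$.

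On a segment, let $S_j=\xi_{i_0}+\dots+\xi_{i_{j-1}}$. Call the segment \emph{good} if $S_\ell\ge s+1$ and $S_{2\ell}\le0$. This has positive probability for every $s$, and so probability at least $c$ by the central limit theorem. Given $\pi$, the segments are good independently. By Chernoff's bound, there are at least $c_1m/s^2$ good segments outside an event of probability $(m+2)e^{-cm/s^2}$. This probability is at most $2^{-s}$ if $C_1$ is large, because $u=m/s^2$ satisfies $u\ge C_1s$ and $m\le u^3$.

For a good segment and a vector $v$ in the block $i_0$, let $x=\sum_{j=0}^{2\ell-1}(-R\Delta)^jv$. The terms lie in distinct blocks and have norms $2^{S_j}\|v\|$. So
\[
\|x\|\ge2^{s+1}\|v\|,\qquad\|(1+R\Delta)x\|=\|v-(R\Delta)^{2\ell}v\|\le2\|v\|.
\]
Both $x$ and $(1+R\Delta)x$ are supported on the segment. Hence $\|(\widetilde D+\tilde g)x\|\le2^{-s}\|x\|$ on the span of all these vectors. This span has dimension at least $c_1md/s^2$, so it meets $V'$.

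Let $D$ be the compression of $\widetilde D$ to $V'$, extended by zero to $V$. For $x\in V'$, the vector $(D+g)x$ is the projection of $(\widetilde D+\tilde g)x$ on $V'$. Thus, for each $g$, we have $s_{\min}(D+g)\le2^{-s}$ with probability at least $1-2^{-s}$ over $D$. Averaging over $g$ shows that some value of $D$ satisfies \eqref{eqBounded}.
\end{proof}

\subsection{Proof of Theorem~\ref{Bounded}}

We assume that no $D$ with $\|D\|\le2$ satisfies \eqref{eqBounded}, and we bound $\ind(G)$.

Choose an orthogonal decomposition $V=V_1\oplus\dots\oplus V_m$ into nonzero subspaces permuted by $G$, with $m$ as large as possible. Let $H_i\subset U(V_i)$ be the group induced by the stabilizer of $V_i$. It is \emph{primitive}, meaning that it permutes no nontrivial orthogonal decomposition of $V_i$. Indeed, such a decomposition could be transported along the orbit of $V_i$, and this would increase $m$.

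\emph{Step 1: there are few summands.} Suppose that $G$ has more than $s$ orbits on the summands. We then have orthogonal nonzero invariant subspaces $E_0,\dots,E_s$, which we order by increasing dimension. For $j<s$, let $D$ map $E_j$ into $E_{j+1}$ by twice an isometry, and let $D$ vanish on the orthogonal complement of $E_0\oplus\dots\oplus E_{s-1}$. For a unit vector $v\in E_0$ and any $g\in G$, the vector $x=\sum_{j=0}^s(-g^{-1}D)^jv$ satisfies $\|x\|\ge2^s$ and $(D+g)x=gv$. This contradicts our assumption.

So there are at most $s$ orbits. By Lemma~\ref{Walk}, with $\widetilde V=V'$, each has fewer than $C_1s^3$ elements. Hence $m\le Cs^4$.

\emph{Step 2: the alternating components are small.} Suppose that one of the groups $H_i$, say $H_1$, has a component with simple quotient $\cA_n$, where $n\ge Cs^4$. Let $L_1,\dots,L_r$ be the conjugates of this component in $H_1$. Their product is normal, so it acts isotypically. By Lemma~\ref{Specht}, $L_j=\cA_n$ and
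\[
V_1=V_\lambda^{\otimes r}\otimes V_0,\qquad\lambda=(n-k,\mu),\qquad2^{kr}\le N\le2^s,
\]
where $L_j$ acts on the $j$-th factor. An element of $H_1$ induces an automorphism of $\cA_n^r$, which is also induced by an element of $\cS_n\wr\cS_r$. By Schur's lemma, it is the tensor product of this element, acting on $V_\lambda^{\otimes r}$, and of a unitary map of $V_0$.

By Pieri's rule, $V_\lambda$ is a submodule of
\[
\widetilde V_\lambda=\mathrm{Ind}_{\cS_{n-k}\times\cS_k}^{\cS_n}(1\otimes V_\mu).
\]
This is an orthogonal sum of $\binom nk\ge n$ blocks of dimension $\dim V_\mu$, permuted by $\cS_n$. By Lemma~\ref{Specht},
\[
\frac{\dim V_\lambda}{\dim\widetilde V_\lambda}\ge\binom{n-k}k\Big/\binom nk\ge1-\frac{k^2}n.
\]
So $V_1$ embeds in $\widetilde V_1=\widetilde V_\lambda^{\otimes r}\otimes V_0$ with relative codimension at most $rk^2/n\le s^2/n<c_1/s^2$. Every element of $H_1$ extends to a unitary map of $\widetilde V_1$ that permutes its $\binom nk^r$ blocks.

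Let $V'$ be the sum of the orbit of $V_1$, and identify each member of this orbit with $V_1$ by means of an element of $G$. Every $g\in G$ then acts on $V'$ by a permutation of the copies of $V_1$, followed by elements of $H_1$. It thus extends to the sum of the corresponding copies of $\widetilde V_1$, and Lemma~\ref{Walk} contradicts our assumption. Hence all the alternating components have degree at most $Cs^4$.

\emph{Step 3: conclusion.} By Step 2 and Lemma~\ref{Primitive}, $\log|\bar H_i|\le Cs^5$ for all $i$. The elements of $G$ that act as a scalar on every $V_i$ form an abelian normal subgroup, of index at most $m!\prod_i|\bar H_i|$. By Step 1, $\log\ind(G)\le Cs^9$. This proves Theorem~\ref{Bounded}. \qed

\appendix
\section{Finite simple groups and primitive groups}\label{appendix}

We begin with known facts on groups of Lie type. To a simple group $\Gamma$ of Lie type over $\F_q$ we attach an exponent $b$, according to its type:
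\[
\begin{array}{c|cccccc}
\text{type}&A_n,\,{}^2A_n,\,C_n&B_n\ (q\text{ odd})&D_n,\,{}^2D_n&{}^2B_2&{}^2G_2&{}^2F_4\\\hline
b&n&2n-2&2n-3&3/2&2&11/2
\end{array}
\]
\[
\begin{array}{c|cccccc}
\text{type}&G_2&{}^3D_4&F_4&E_6,\,{}^2E_6&E_7&E_8\\\hline
b&3&5&8&11&17&29
\end{array}
\]
Here ${}^2A_n(q)=PSU_{n+1}(q)$, and for the Suzuki and Ree groups $q$ is an odd power of $2$ or $3$.

\begin{theorem}\label{LieFacts}
Let $L\subset U(d)$ be an irreducible finite quasisimple group such that $\Gamma=L/Z(L)$ is of Lie type in characteristic $p$. Except for finitely many $\Gamma$:
\begin{enumerate}
\item $|Z(L)|$ is prime to $p$;
\item $d\ge cq^b$;
\item $|\tr h|\le\frac{19}{20}d$ for every noncentral $h\in L$;
\item some element of order $p$ in $\Gamma$ has at most $Cq^{2b}$ images under $\Aut(\Gamma)$.
\end{enumerate}
\end{theorem}

The first item is \cite[Theorem 5.1.4]{KL}. The second is the theorem of Landazuri and Seitz \cite{LS}; see \cite[Table 5.3.A]{KL}. The third is Gluck's bound \cite{Gluck}.

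The fourth follows from the standard structure theory \cite[Chapters 2 and 3]{GLS}. Let $X$ be a long root subgroup, or in the twisted types the center of a Sylow $p$-subgroup. It has order $q$, and its normalizer is a parabolic subgroup of index at most $Cq^{2b-1}$. Indeed, this index is the number of incident point-hyperplane pairs in type $A_n$, of isotropic points in types ${}^2A_n$ and $C_n$, and of totally singular lines in the orthogonal types. In the other nine cases, in the order of the tables, it is a polynomial in $q$ of degree $2,3,10,5,9,15,21,33,57$. Automorphisms preserve the conjugacy class of $X$, except for the graph automorphisms of $C_2$, $G_2$ and $F_4$, which exchange it with one other class. Any element of order $p$ in $X$ therefore has the stated property.

\medskip
We now turn to alternating groups. For a partition $\lambda$ of $n$, let $V_\lambda$ be the corresponding irreducible $\cS_n$-module. Estimates of the following kind are classical.

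\begin{lemma}\label{Specht}
Let $L\subset U(d)$ be an irreducible finite quasisimple group with $L/Z(L)=\cA_n$, and assume that $n\ge C\log d$. Then $L=\cA_n$, and $\C^d$ is the restriction of $V_\lambda$, where $\lambda=(n-k,\mu)$ and $1\le k\le n/22$. Moreover,
\[
d\ge\binom{n-k}k\dim V_\mu\ge2^k.
\]
\end{lemma}

\begin{proof}
Since $d\ge2$, $n$ is large. The Schur multiplier of $\cA_n$ has order $2$, and the faithful irreducible representations of the double cover have dimension at least $2^{n/4}$; see \cite[Section 5.3]{KL}. So $L=\cA_n$. Then $\C^d$ is a constituent of some $V_\lambda$ with $\dim V_\lambda\le2d$, where we may take the first row of $\lambda$ at least as long as its first column.

If $\lambda_1\le n/11$, all the hooks have length at most $2n/11$, and the hook formula gives $\dim V_\lambda\ge(11/2e)^n\ge2^n$. This is impossible, so $\lambda_1>n/11$.

Let $k=n-\lambda_1$ and $j=\min(k,\lfloor n/22\rfloor)$. The diagram $\lambda$ contains a diagram $(\lambda_1,\nu)$ with $|\nu|=j$. We obtain standard tableaux of this shape by placing $1,\dots,j$ in the first row, and any $j$ of the other $\lambda_1$ numbers in a standard tableau of shape $\nu$. Hence
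\[
\dim V_\lambda\ge\binom{\lambda_1}j\dim V_\nu\ge2^j.
\]
As $n\ge C\log d$, this forces $j=k$. Then $\lambda$ is not self-conjugate, so $V_\lambda$ remains irreducible on $\cA_n$, and $d=\dim V_\lambda$.
\end{proof}

The last lemma is a crude form of the analysis of primitive groups by Collins \cite{Collins}, which is also used in \cite{Green}. Recall that the components of a finite group are its subnormal quasisimple subgroups. Distinct components commute. Together with the Fitting subgroup, they generate a normal subgroup $F^*$ that contains its own centralizer.

\begin{lemma}\label{Primitive}
Let $H\subset U(d)$ be finite and primitive, and suppose that all its alternating components have degree at most $n$. Then
\[
\log|\bar H|\le C\log^2d+Cn\log d.
\]
\end{lemma}

\begin{proof}
We may assume $d\ge2$. Normal subgroups of $H$ act isotypically, so abelian normal subgroups lie in $Z=H\cap\T$. In particular $Z$ is the centralizer of $F^*$, and $\bar H$ acts faithfully on $F^*$.

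The Fitting subgroup $R$ has class at most $2$. Otherwise the penultimate nontrivial term of its lower central series would be abelian, normal and noncentral. Its center is $Z$, so $|R/Z|\le d^2$ by \cite[Theorem 2.31]{Isaacs}. The number of automorphisms of $R$ that fix $Z$ pointwise is therefore at most
\[
|\mathrm{Hom}(R/Z,Z)|\,|\Aut(R/Z)|\le\exp(C\log^2d).
\]

Let $L_1,\dots,L_r$ be the components, with simple quotients $\Gamma_j$. Their product acts as a multiple of a tensor product of irreducible modules, of dimensions $d_j\ge2$ with $\prod d_j\le d$. It has at most $r!\prod|\Aut(\Gamma_j)|\le r!\prod|\Gamma_j|^2$ automorphisms, since finite simple groups are generated by two elements.

If $\Gamma_j$ is of Lie type, then $\log|\Gamma_j|\le Cb^2\log q\le C\log^2d_j$ by Theorem~\ref{LieFacts}. The finitely many exceptions, and the sporadic groups, only affect the constant. If $\Gamma_j=\cA_{n_j}$, then Lemma~\ref{Specht} shows that $n_j\le C\log d_j$ or $n_j\le2d_j$. In both cases $\log|\Gamma_j|\le Cn\log d_j$. Summing over $j$, and using $r\le\log_2d$, proves the lemma.
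\end{proof}

\end{document}
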